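# Comparison Trees Under the Ordinary Expansion Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison tree splits a finite metric space recursively by drawing two random pivots and sending each point to the closer one. Its height is known to be logarithmic if every set that can occur as a node has a bounded expansion rate. We ask what happens if only the data set itself has a bounded expansion rate. We prove that construction on $n$ points still takes $O(n\log n)$ triplet comparisons, and that a random query still visits $O(\log n)$ nodes on average. The worst-case height, however, is $\Theta(\log^2 n/\log\log n)$. The lower bound holds for Euclidean sets of expansion rate 2, where $n^{1-o(1)}$ points lie at a depth of this order with high probability. The upper bounds follow from estimates that hold in every metric space and depend only on the size of its largest approximate star.

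## 1 INTRODUCTION

When similarity is judged by people, numerical distances are often unavailable. A common model assumes that the objects lie in an unknown metric space $(\mathcal X,d)$, which is accessible through **triplet comparisons**, that is, questions of the form
$$d(x,y)\le d(x,z)\;?$$
The cost of an algorithm is the number of questions it asks.

Nearest neighbor search in metric spaces is usually analyzed under a growth condition on the data set. The standard conditions bound the expansion rate (Karger and Ruhl, 2002; Beygelzimer et al., 2006), or a packing or doubling constant together with the spread (Clarkson, 1999; Krauthgamer and Lee, 2004). Methods designed for triplet comparisons make assumptions of a similar kind (Goyal et al., 2008; Lifshits and Zhang, 2009; Houle and Nett, 2015). Some random trees have logarithmic height without any growth condition. Examples are trees that cut by random balls (Tschopp and Diggavi, 2009) or by hyperplanes through random data points (Devroye and King, 2011).

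The comparison tree cuts by the bisector of two random data points. It goes back to Kalantari and McDonald (1983) and Uhlmann (1991), and it underlies the random forests of Haghiri et al. (2018). The work closest to ours is that of Haghiri et al. (2017). They prove logarithmic height under a *strong* expansion condition, adapted from Ram and Gray (2013), which constrains every set that could become a node. They regard this requirement as apparently unavoidable, and ask whether their conditions can be weakened. The difficulty is that subsets do not inherit the expansion rate, and the tree chooses its own subsets. This suggests a concrete question. *If the data set is well behaved, how much damage can the tree do through the nodes that it creates?*

Our first contribution is to show that, on average, it can do very little. Under the ordinary expansion condition the average depth is $O(\log n)$, and the expected fraction of points of depth at least $k\log n$ decays exponentially in $k$. Our second contribution is to determine the worst-case height, which is $\Theta(\log^2 n/\log\log n)$. We also show that the exponential decay cannot be improved before this depth is reached. Thus the strong condition can be replaced by the ordinary one in the bounds for construction and for typical queries, but not in the bound on the height.

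## 2 COMPARISON TREE

Let $S\subseteq\mathcal X$ consist of $n\ge2$ points, and fix a leaf size $n_0\ge1$. **The construction** starts with the root $S$. A node $A$ with $|A|\le n_0$ is a leaf. At any other node, an ordered pair $(x,y)$ of distinct pivots is drawn uniformly from $A$, and the children are
$$\{z\in A: d(z,x)\le d(z,y)\}\quad\text{and}\quad\{z\in A: d(z,x)>d(z,y)\}.$$
Each child contains its own pivot. For $w\in S$, let $D(w)$ be the depth of the leaf containing $w$, where the root has depth 0. The construction uses at most $\sum_w D(w)$ comparisons, and the height of the tree is $\max_w D(w)$.

**The search** for a query $q$ descends towards the closer pivot at each node, and then scans the leaf. Its cost is at most the depth of that leaf plus $n_0$.

The tree with leaf size $n_0$ is a truncation of the tree with leaf size 1. It therefore suffices to prove upper bounds on depths for $n_0=1$, and we take $n_0=1$ in the proofs of all theorems. Logarithms are natural unless a base is shown.

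## 3 THEORETICAL ANALYSIS

We first introduce the growth conditions and the parameter that controls our bounds. We then state the results and prove them in turn.

### 3.1 Expansion Conditions

Write $B(x,r)=\{z\in S:d(x,z)\le r\}$. The **expansion rate** of $S$ is the least $c$ such that
$$|B(x,2r)|\le c\,|B(x,r)|\qquad\text{for all }x\in S,\ r>0.$$
It is always at least 2. The **strong expansion rate** $\tilde c$ bounds the expansion rate of every possible non-leaf node. Haghiri et al. (2017, Theorem 1) bound the height by $3\log(e/\epsilon)+96\tilde c^2\log(n/n_0)$ with probability $1-\epsilon$.

The two rates differ greatly even for two evenly spaced clusters on a line. The set $\{1,\dots,m\}\cup\{2m+1,\dots,3m\}$ has $c\le4$. The pivots $m-1$ and $m$ create the node $\{m\}\cup\{2m+1,\dots,3m\}$. In this node, the balls of radii $m$ and $2m$ around $m$ contain $1$ and $m+1$ points. Hence $\tilde c>n/2$ whenever $n_0\le m$, and the known bound gives no information.

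Call $P\subseteq S$ an **approximate star** with center $o\in S$ if
$$d(x,x')\ge\tfrac1{13}\big(d(x,o)+d(o,x')\big)\qquad\text{for all distinct }x,x'\in P. \tag{1}$$
The **star size** $s=s(S)$ is the largest cardinality of an approximate star. It is at least 2. Unlike the expansion rate, it cannot increase when we pass to a subset.

### 3.2 Main Results

The first two theorems hold for every finite metric space.

**Theorem 1 (Depth of a typical point).** *Let $S$ have star size $s$, and let $\epsilon\in(0,1)$.*

*(a) The average depth $\bar D=\frac1n\sum_wD(w)$ satisfies $\mathsf E\bar D\le\frac32s$. With probability at least $1-\epsilon$, it is at most $\frac52(s+\log(1/\epsilon))$.*

*(b) For every $t\ge0$, the expected fraction of points with $D(w)\ge t$ is at most $2^{-\lfloor t/(3s)\rfloor}$.*

*(c) If $q$ is uniform in $S$ and the tree is built on $S\setminus\{q\}$, then the leaf reached by $q$ has expected depth at most $15s$.*

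The bound on $\mathsf E\bar D$ is sharp up to a factor 3. Indeed, on a weighted star with distinct edge lengths, every split removes exactly one point, so that $\bar D\ge n/2=s/2$.

Part (b) gives height $O(s\log n)$. The next theorem gains a factor $\log s$.

**Theorem 2 (Height of the tree).** *With probability at least $1-\epsilon$, the height is at most*
$$120\,\frac{s}{\log s}\,\log\frac{n^2}{\epsilon}.$$

The usual growth conditions bound the star size. Recall that $S$ has doubling constant $\lambda$ if every ball is covered by $\lambda$ balls of half the radius. The spread $\Delta$ is the ratio of the largest to the smallest positive distance.

**Proposition 3 (Star size of growth-restricted sets).**

*(a) If $S$ has expansion rate $c$, then $s\le c^5(1+\log n)$.*

*(b) If $c,\rho\ge1$ and $|B(x,2r)|\le c\max\{|B(x,r)|,\rho\}$ for all $x\in S$ and $r>0$, then $s\le c^5(1+\rho+\log n)$.*

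*(c) If $S$ has doubling constant $\lambda$ and spread $\Delta$, then $s\le1+\lambda^5(1+\log_2\Delta)$.*

Combining (a) with the two theorems gives the following.

**Corollary 4 (Cost under the ordinary expansion rate).** *Let $S$ have expansion rate $c$. With probability at least $1-1/n$, the construction uses $O(c^5n\log n)$ comparisons, and every query uses at most*
$$n_0+O\!\left(c^5\,\frac{\log^2n}{\log\log n}\right)$$
*comparisons. A random leave-one-out query uses at most $n_0+O(c^5\log n)$ comparisons in expectation.*

The gap between typical and worst queries occurs already at the smallest possible expansion rate.

**Theorem 5 (Lower bound).** *There are constants $\gamma,C>0$ with the following property. Let $n$ be a sufficiently large power of two, and let $0\le t\le\gamma\log^2n/\log\log n$. There is a set of $n$ points in a Euclidean space, with expansion rate 2, such that for $n_0=1$, with probability at least $1-1/n$,*
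$$\big|\{w:D(w)\ge t\}\big|\ \ge\ \frac{\gamma n}{\log n}\,\exp\!\Big(-\frac{Ct}{\log n}\Big).$$
*The set has doubling constant 2 and spread at most $n^2$, and none of its triplet comparisons is a tie.*

The ambient dimension in this theorem grows with $n$. For the largest allowed $t$, the right-hand side is $n^{1-O(1/\log\log n)}$. Larger leaves do not make the search for these points cheaper, because scanning a leaf of size $m$ takes $m-1$ comparisons and replaces at most $m-1$ levels.

Together, the theorems describe the worst-case depth profile for bounded $c$. The fraction of points of depth at least $k\log n$ is $e^{-\Theta(k)}$ for $\log\log n\le k\le\gamma\log n/\log\log n$. When $k$ grows by a further constant factor, this fraction falls from $n^{-o(1)}$ to zero with high probability. Table 1 summarizes the costs.

*Table 1: Number of comparisons, with $n_0$ and the growth constants fixed.*

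| Assumption | Construction | Random query | Worst query |
|---|---|---|---|
| Strong expansion rate (Haghiri et al., 2017) | $O(n\log n)$ | $O(\log n)$ | $O(\log n)$ |
| Expansion rate | $O(n\log n)$ | $O(\log n)$ | $\Theta(\log^2n/\log\log n)$ |
| Doubling constant, polynomial spread | $O(n\log n)$ | $O(\log n)$ | $\Theta(\log^2n/\log\log n)$ |

**Remark 6.** Proposition 3(b) covers independent samples from a non-atomic probability measure $\mu$ under which doubling the radius of a ball centered in the support multiplies its mass by at most $c_0$. The balls around a sample point are nested, so it suffices to apply Chernoff bounds at the masses $1/n,2/n,\dots,1$. With probability at least $1-1/n$, every such ball of mass $\beta$ then contains between $n\beta/2-C_0\log n$ and $2n\beta+C_0\log n$ sample points, where $C_0$ is an absolute constant. On this event, (b) holds with $c=9c_0$ and $\rho=C_0\log n$, so $s=O(c_0^5\log n)$.

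#### 3.2.1 Proof of Theorem 1

Call a pair $x,y$ **wide** for a point $o$ if
$$d(x,y)\ge\tfrac13\max\{d(x,o),d(y,o)\}.$$
We do not show that splits are balanced. Instead, we count wide pivot pairs, using two lemmas.

**Lemma 7 (Few wide pairs on a path).** *Let $o\in S$. In any comparison tree on a subset of $S$, every downward path has at most $s$ nodes whose pivots are wide for $o$.*

**Lemma 8 (Most pairs are wide).** *If $(w,x,y)$ is a uniformly random ordering of three distinct points, then $x,y$ is wide for $w$ with probability at least $2/3$.*

To prove (a), let $Y_t$ be the fraction of points of $S$ that lie in non-leaf nodes at depth $t$. Let $X_t$ be the fraction of points $w$ that lie in such a node whose pivots are wide for $w$. Then $\sum_tY_t=\bar D$, and Lemma 7 gives $\sum_tX_t\le s$.

Let $\mathcal F_t$ record all splits at depths less than $t$. A pair is wide for each of its own members, so Lemma 8 gives $\mathsf E[X_t\mid\mathcal F_t]\ge\frac23Y_t$. Summing over $t$ yields $\mathsf E\bar D\le\frac32s$. Since $e^{-x}\le1-(1-1/e)x$ on $[0,1]$, we also have
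$$\mathsf E[e^{-X_t}\mid\mathcal F_t]\le e^{-2Y_t/5}.$$
Iterating this inequality gives $\mathsf E\exp(\frac25\bar D-s)\le\mathsf E\exp\sum_t(\frac25Y_t-X_t)\le1$. Markov's inequality completes (a).

For (b), apply (a) to the subtree below a node $A$, whose star size is at most $s$. In expectation, at most $|A|/2$ points have depth at least $3s$ in this subtree. Hence the expected number of points of depth at least $t$ drops by a factor of at least 2 whenever the integer $t$ increases by $3s$.

For (c), we use exchangeability of the query with the data, a device that also appears in Clarkson (1999). Let $A_0,A_1,\dots$ be the nodes visited by $q$. Condition on the pivots and the directions taken in the first $t$ steps. This history determines the sets $G_i=A_i\cup\{q\}$ for $i\le t$, since $G_i$ consists of the points of $S$ that would take the same first $i$ directions. Call a point of $G_t$ *fresh* if it has not been a pivot. For every fresh $z$, the probability of the history together with $q=z$ equals
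$$\frac1n\prod_{i<t}\frac1{(|G_i|-1)(|G_i|-2)}.$$
Thus $q$ is uniform among the fresh points. At most $t$ points of $A_t$ are not fresh, because each step retains only one of its pivots.

Let $\tau$ be the first $t$ at which $A_t$ is a leaf or $|A_t|<4t$. For $t<\tau$, both new pivots are fresh with probability at least $1-2t/|A_t|\ge1/2$. In that case, $q$ and the pivots form a uniform triple of distinct fresh points. By Lemma 8, each step before $\tau$ is therefore wide for $q$ with conditional probability at least $1/3$. Lemma 7 gives $\mathsf E\tau\le3s$. The final depth is at most $\tau+|A_\tau|-1\le5\tau$, which proves (c). ∎

It remains to prove the lemmas.

*Proof of Lemma 7.* List the wide pairs on the path in order as $\{x_i,y_i\}$, where the path continues into the child of $y_i$. For $j>i$, the point $x_j$ lies in that child. Hence $x_j\ne x_i$ and $d(x_j,y_i)\le d(x_j,x_i)$. It follows that
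$$d(x_i,o)\le3d(x_i,y_i)\le6d(x_i,x_j),\qquad d(x_j,o)\le7d(x_i,x_j).$$
The points $x_i$ therefore satisfy (1). ∎

*Proof of Lemma 8.* With probability at least $2/3$, the side $xy$ is not the unique shortest side of the triangle. Then one of $d(w,x)$ and $d(w,y)$ is at most $d(x,y)$, and both are at most $2d(x,y)$. ∎

#### 3.2.2 Proof of Theorem 2

The point $o$ in Lemma 7 need not follow the path. We use this freedom through the next lemma.

**Lemma 9 (Balanced split or common center).** *Let $A\subseteq S$ have $m\ge2$ points, and let $\delta\in(0,1)$. At least one of the following holds.*

*(i) With probability at least $\delta^2$, both children of $A$ have at least $\delta m$ points.*

*(ii) We have $m>1/\delta$, and there is $o\in A$ for which at most $4\delta m^2$ ordered pairs of distinct points of $A$ are not wide.*

If $s<5^{16}$, then Theorem 1(b) bounds the height by $3s\lceil\log_2(n/\epsilon)\rceil$ with probability at least $1-\epsilon$. This is within the claimed bound, because $\log s<26$. Assume now that $s\ge5^{16}$, and put
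$$\delta=s^{-1/4},\qquad\theta=\frac{\log s}{64s}\le\delta^3.$$
Write $D_A(w)$ for the depth of $w$ in a comparison tree on $A$. We show by induction on $|A|$ that
$$\mathsf E\,e^{\theta D_A(w)}\le|A|\qquad\text{for all }w\in A\subseteq S. \tag{2}$$
This is clear for singletons. In case (i), the child containing $w$ has expected size at most $(1-\delta^3)m$. By induction, the left side of (2) is at most $e^\theta(1-\delta^3)m\le m$.

In case (ii), follow the path of $w$ until the node has fewer than $4\sqrt\delta\,m$ points or $4s$ steps have been made. Call the resulting node $A'$. Since $4<4\sqrt\delta\,m<m$, at least one step is made, and no leaf is met before stopping.

Every node that is split during this phase contains at least $\frac12(4\sqrt\delta\,m)^2=8\delta m^2$ ordered pairs of distinct points. Its pivots are thus wide for $o$ with conditional probability at least $1/2$. Lemma 7 allows at most $s$ wide steps. By Hoeffding's inequality, the probability of making all $4s$ steps is at most
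$$\mathsf P\big(\mathrm{Bin}(4s,\tfrac12)\le s\big)\le e^{-s/2}\le s^{-1/8}.$$
Consequently $\mathsf E|A'|\le5s^{-1/8}m$, and induction gives
$$\mathsf E\,e^{\theta D_A(w)}\le e^{4s\theta}\,\mathsf E|A'|\le5s^{-1/16}m\le m.$$
This proves (2). By Markov's inequality and a union bound over $w$, the height exceeds $h$ with probability at most $n^2e^{-\theta h}$. Taking $h=\theta^{-1}\log(n^2/\epsilon)$ proves the theorem. ∎

*Proof of Lemma 9.* If $m\le1/\delta$, then (i) holds because both children are nonempty. Otherwise, choose $o\in A$ and $r$ with $|B(o,r)\cap A|\ge\delta m$, where $r$ is minimal over all choices of the center. For $x\in A$, put
$$N_x=\{z\in A:d(z,x)<d(x,o)/3\},$$
and call $x$ *heavy* if $|N_x|\ge\delta m$.

Let $x$ be heavy, let $R=d(x,o)$, and let $y\in B(o,r)\cap A$. Minimality gives $r<R/3$, so $y\ne x$. Every $z\in N_x$ satisfies $d(z,x)<R/3<d(z,y)$. Every $z\in B(o,r)$ satisfies $d(z,y)<2R/3<d(z,x)$. Hence the pivots $x,y$ create two children of size at least $\delta m$. If there are at least $\delta m$ heavy points, then there are at least $\delta^2m^2$ such pairs, and (i) holds.

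If there are fewer heavy points, then $\sum_x|N_x|\le2\delta m^2$. A pair $x,y$ fails to be wide for $o$ only if $y\in N_x$ or $x\in N_y$. This gives (ii). ∎

#### 3.2.3 Proof of Proposition 3

Let $P$ be an approximate star with center $o$. For $x\in P$, put $R_x=d(x,o)$ and $B_x=B(x,R_x/15)$. By (1), these balls are pairwise disjoint. For $u\in S$, put $\operatorname{rk}(u)=|B(o,d(o,u))|$. If $u\in B_x$, then $B(o,d(o,u))\subseteq B(x,32R_x/15)$. Under the hypothesis of (b), five doublings give
$$\operatorname{rk}(u)\le c^5\max\{|B_x|,\rho\}.$$
Points $x$ with $|B_x|<\rho$ have $\operatorname{rk}(x)\le c^5\rho$, so there are at most $c^5\rho$ of them. Every other $x\in P$ satisfies $\sum_{u\in B_x}1/\operatorname{rk}(u)\ge c^{-5}$. Since $\sum_{u\in S}1/\operatorname{rk}(u)\le1+\log n$, part (b) follows. For $\rho=1$ there are no points of the first kind, which gives (a).

Part (c) uses the standard count over rings, as in Indyk and Xu (2023, Lemma 3.3). At most $1+\log_2\Delta$ rings $B(o,R)\setminus B(o,R/2)$ cover $S\setminus\{o\}$. Each ring is covered by $\lambda^5$ balls of radius $R/32$. Two points of $P$ in the ring are more than $R/13$ apart, so each of these balls contains at most one of them. ∎

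#### 3.2.4 Proof of Theorem 5

We first build a set with a deep tree, without regard to its expansion rate. We then place copies of it in a set of expansion rate 2, in such a way that the tree itself extracts them. Write $\pi(A,t)$ for the probability that a uniform point of $A$ has depth at least $t$ in a comparison tree on $A$.

**Codes.** A *code* is a set $H$ of binary strings of a common length, with the Euclidean metric
$$d_{\rm lex}(x,y)^2=\sum_i2^{-i}\,\mathbf 1(x_i\ne y_i).$$
Each weight exceeds the sum of all later weights. Hence, if $x$ and $y$ first differ at coordinate $i$, then every string $z$ is strictly closer to the one that agrees with $z$ at $i$. In other words, a node is split by the first coordinate at which its pivots differ.

A *branching position* of $x\in H$ is a coordinate at which $x$ first differs from some other member of $H$. Let $b(H)$ be the largest number of branching positions of a member of $H$.

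**Labeled cubes.** Let $\varphi$ be an injective map from $\{0,1\}^L$ to binary strings of a common length. Let $p(z,z')$ be the length of the common prefix of $z$ and $z'$. For $z\ne z'$, define
$$d(z,z')^2=16^{-p(z,z')}+16^{-L}\,d_{\rm lex}(\varphi(z),\varphi(z'))^2.$$
This metric is Euclidean. To realize the first term, map $z$ to $\sum_{i=1}^La_i\,e_{z_1\dots z_i}$, where the vectors indexed by prefixes are orthonormal and $2\sum_{i>p}a_i^2=16^{-p}$ for $0\le p<L$. Moreover,
$$4^{-p(z,z')}\le d(z,z')<2\cdot4^{-p(z,z')}.$$
Comparisons therefore have no ties, and they obey the following rule.

> A point goes to the pivot with which it shares the longer prefix. If the two prefixes have equal length, the labels decide according to $d_{\rm lex}$.

Every labeled cube has expansion rate 2. To see this, suppose that $B(z,2r)\ne\{z\}$, and let $p$ be the least value of $p(z,\cdot)$ on this ball. Then $r\ge2\cdot4^{-p-1}$. The ball $B(z,2r)$ lies in the subcube fixing the first $p$ bits of $z$, whereas $B(z,r)$ contains the subcube fixing the first $p+1$ bits. The same argument gives doubling constant 2. The spread is at most $4^L$.

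**Lemma 10 (Deep codes).** *Let $\ell\ge2^{12}$ and $1\le k\le\ell/\log_2\ell$ be powers of two. There is a code $H$ with $b(H)\le17\ell$, $|H|\le2^{6\ell}$ and $\pi(H,k\ell)\ge2^{-10k}$.*

**Lemma 11 (Hiding a code in a cube).** *Let $a\ge7$ be an integer, and let $H$ be a code with $b(H)\le a$ and $2\le|H|\le2^a$. There is a labeled cube $S_0=\{0,1\}^{L_0}$ with $L_0\le2a+1$ such that $\pi(S_0,t)\ge\pi(H,t)/(2^{12}a)$ for all $t$.*

We now deduce the theorem. Let $n=2^L$, and let $\ell$ be the power of two with $L/140<\ell\le L/70$. Let $k\ge1$ be the least power of two with $k\ell\ge t$. For small $\gamma$ and large $n$, we have $k\le\max\{1,2t/\ell\}\le\ell/\log_2\ell$. The lemmas, with $a=17\ell$, give a cube $S_0$ with labeling $\varphi_0$ such that $L_0\le L/2$ and
$$\pi(S_0,t)\ge\pi_0:=\frac{2^{-10k}}{2^{12}\cdot17\ell}=n^{-o(1)}.$$

Divide $\{0,1\}^L$ into blocks according to the first $L-L_0$ bits. There are at least $\sqrt n$ blocks. Give the labels one field for each block. A point whose last $L_0$ bits are $z$ has $(1,\varphi_0(z))$ in the field of its own block, and zeros elsewhere.

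By the comparison rule, a split separates points of a block only if both pivots lie in that block. In that case it acts on the block as it would on $S_0$, and the pivots are a uniform pair from the part of the block in the current node. We may thus generate the tree from independent comparison trees on the blocks. At each node, we first draw the blocks of the two pivots. If they coincide, we take the pivots from the corresponding node of that block's tree.

The depth of each point is at least its depth in the tree of its block. The fractions of points of depth at least $t$ in the block trees are independent variables in $[0,1]$, with mean at least $\pi_0$. By the Chernoff bound, their average is at least $\pi_0/2$, except with probability at most $\exp(-\pi_0\sqrt n/8)\le1/n$. Since $k\le1+2t/\ell$ and $\ell=\Theta(\log n)$, the theorem follows. ∎

To prove Lemma 10, fix $M=8\ell^2$. Let $F(H,T)$ be the probability that a uniform point of $H$ lies in a node at depth $T$ that has at least $M$ points. Clearly $\pi(H,T)\ge F(H,T)$. The next lemma makes a point traverse the same code twice, while paying for its branching positions only once.

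**Lemma 12 (Doubling the depth).** *Let $T$ and $r$ be positive integers with $8T\le M$ and $r\le32T$. For every code $H$ there is a code $H'$ with*
$$|H'|\le64T|H|^2,\qquad b(H')\le b(H)+r+\log_2(64T|H|),\qquad F(H',2T)\ge\frac r{128T}\,F(H,T)^2.$$

*Proof of Lemma 10.* Let $H_0=\{e_1,\dots,e_{8\ell}\}\times\{0,1\}^{\log_2M}$, where the $e_i$ are the unit strings of length $8\ell$. This code consists of $8\ell$ groups of size $M$. Fix $w\in H_0$, and suppose that its node is a union of at least $7\ell$ groups. With probability at least $1-3/(7\ell)$, the pivots lie in two different groups, neither of which contains $w$. The split then removes exactly one group from the node of $w$. A union bound over $\ell$ steps gives $F(H_0,\ell)\ge1/2$. Also, $|H_0|=64\ell^3$ and $b(H_0)\le9\ell$.

Write $k=2^J$. For $0\le j<J$, obtain $H_{j+1}$ from $H_j$ by Lemma 12, with $T=2^j\ell\le\ell^2$ and $r=\ell/2^j$. We check that $H_J$ has the three required properties.

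The numbers $N_j=64\ell^2|H_j|$ satisfy $N_0\le\ell^6$ and $N_{j+1}\le N_j^2$. Hence $\log_2N_j\le6\cdot2^j\log_2\ell$, and $|H_J|\le2^{6\ell}$. Next,
$$b(H_J)\le9\ell+\sum_{j<J}\big(\ell/2^j+\log_2N_j\big)\le9\ell+2\ell+6\ell.$$
Finally, $f_j=-\log_2F(H_j,2^j\ell)$ satisfies $f_0\le1$ and $f_{j+1}\le2f_j+2j+7$. Thus $f_j+2j+9$ at most doubles at each step, and $f_J\le10k$. ∎

*Proof of Lemma 12.* Let $W$ be a set of $32T|H|$ strings of length $m=\lceil\log_2(32T|H|)\rceil$, and fix an injection $\iota:H\to W$. A string of $H'$ consists of $r$ marker bits, $r$ private fields, a shared field and a final field, in this order. There are two kinds of strings, in which all unspecified entries are zero.

- The *core* has one string for each $(x,u)\in H\times W$. Its shared field is $x$, and its final field is $u$.
- For $1\le j\le r$, *leg $j$* has one string for each $(x,y)\in H\times H$. Its $j$-th marker is 1, its $j$-th private field is $(y,\iota(x))$, and its shared field is $x$.

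Then $|H'|=(32T+r)|H|^2$. The branching positions of a core string lie among the markers, the branching positions of $x$, and the final field. Two strings of the same leg already differ in their private field. Hence the branching positions of a leg string lie among the markers, the branching positions of $y$, and the coordinates of $\iota(x)$. In both cases there are at most $r+b(H)+m$ of them.

A uniform point $w\in H'$ lies in a leg with probability at least $r/(64T)$. Condition on this leg being $j$, and write $w=(x^*,y^*)$. The components $x^*$ and $y^*$ are independent and uniform in $H$. We classify the pivot pairs on the path of $w$ as follows.

- An *$x$-pair* consists of two core strings with different $x$.
- A *bad pair* has a pivot in leg $j$, or consists of two core strings with the same $x$. Among the bad pairs, a *$y$-pair* consists of two strings of leg $j$ with different $y$.
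- All other pairs are *neutral*.

A neutral pair first differs in the marker or the private field of another leg. These coordinates vanish on the core and on leg $j$. Consequently, until the first bad pair, there is a set $X\subseteq H$ such that the node meets the core in $X\times W$, leg $j$ in $X\times H$, and each other leg in a subset of $X\times H$. The set $X$ changes only at $x$-pairs. The $x$-components of such a pair are a uniform pair of distinct elements of $X$, and they split $X$ as in a comparison tree on $H$.

On leg $j$, each coordinate is a function of $x$ alone or of $y$ alone. So at all times, also after bad pairs, the node meets leg $j$ in a product set. Its second factor $Y$ changes only at $y$-pairs. The $y$-components of such a pair are a uniform pair of distinct elements of $Y$, and they split $Y$ as in a comparison tree on $H$.

We can therefore generate the path of $w$ with the help of two independent comparison trees $\mathcal T_1,\mathcal T_2$ on $H$. At each step, we first draw the type of the pair, with the probabilities determined by the current node. An $x$-pair before the first bad pair takes its $x$-components from the node $X$ of $\mathcal T_1$. A $y$-pair takes its $y$-components from the node $Y$ of $\mathcal T_2$. All remaining choices use new randomness.

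With probability $F(H,T)^2$, the point $x^*$ lies in a node of $\mathcal T_1$ at depth $T$ of size at least $M$, and the same holds for $y^*$ in $\mathcal T_2$. Fix any such $x^*,y^*,\mathcal T_1,\mathcal T_2$.

Suppose that fewer than $T$ $x$-pairs and no bad pair have occurred. Then $|X|\ge M\ge8T$. Put $K=|X||W|$. The node has at most $2K$ points, of which $K/(32T)$ lie in leg $j$. The number of ordered bad pairs is thus at most
$$2\cdot\frac K{32T}\cdot2K+\frac{K^2}{|X|}\le\frac{K^2}{4T}.$$
The number of ordered $x$-pairs is $K^2(1-1/|X|)\ge K^2/2$. Hence the next non-neutral pair is bad with probability at most $1/(2T)$. With probability at least $1/2$, at least $T$ $x$-pairs precede the first bad pair.

The path ends at $\{w\}$, so $Y$ eventually becomes $\{y^*\}$ and at least $T$ $y$-pairs occur. Since $y$-pairs are bad, they all come after those $x$-pairs. After the $T$-th $y$-pair, the path has reached depth at least $2T$, and its node has at least $|Y|\ge M$ points. The node at depth exactly $2T$ is at least as large. Multiplying $r/(64T)$, $F(H,T)^2$ and $1/2$ gives the claim. ∎

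*Proof of Lemma 11.* For $h\in H$, let $\alpha(h)\in\{0,1\}^a$ list the bits of $h$ at its branching positions, padded with zeros. Suppose that $h$ and $h'$ first differ at $i$. They have the same branching positions up to and including $i$. So $\alpha(h)\ne\alpha(h')$, and the length of their common prefix is the number of branching positions of $h$ before $i$. Therefore
$$p(\alpha(h),\alpha(h'))>p(\alpha(h),\alpha(h''))\quad\Longrightarrow\quad d_{\rm lex}(h,h')<d_{\rm lex}(h,h''). \tag{3}$$

Let $m=\lceil\log_2|H|\rceil$ and $L_0=1+a+m$, and fix an injection $\iota:H\to\{0,1\}^m$. Choose the integer $\nu$ with $8a\le2^\nu<16a$. Then $\nu\le a$. For $g\in\{0,1\}^{a-\nu}$ and $h\in H$, define
$$z(g,h)=\big(0,\ (g,0^\nu)\oplus\alpha(h),\ \iota(h)\big),$$
where $\oplus$ is addition modulo 2. These points are distinct, and they form a fraction at least $2^{-\nu-2}\ge1/(64a)$ of the cube. Call $Q_g=\{z(g,h):h\in H\}$ a *copy*. Let $V$ be the half of the cube with first bit 1.

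The labels have three fields, the first of which has length $a+m$:
$$\varphi_0(z)=\begin{cases}(v,\ 0,\ z)&\text{if }z=(1,v)\in V,\\ ((0,g,0,\dots,0),\ h,\ z)&\text{if }z=z(g,h),\\ ((1,0,\dots,0),\ 0,\ z)&\text{otherwise.}\end{cases}$$
Call a split an *$i$-split* if both pivots lie in $V$ and their labels first differ at coordinate $i$. By the comparison rule, an $i$-split divides the whole node according to coordinate $i$ of the labels.

Fix $w=z(g,h)$. The root undergoes a 1-split with probability at least $1/8$. The node of $w$ then consists of all copies and half of $V$. The ratio of the sizes of these two parts is at most $2^{1-\nu}\le1/(4a)$. Each further $i$-split with $2\le i\le a-\nu+1$ halves both parts, and so preserves the ratio. The part in $V$ remains a subcube.

If $j\ge1$ of these $a-\nu$ coordinates are still unused, then the next split uses one of them with probability at least $(1-\frac1{2a})(1-2^{-j})$. Hence, with probability at least
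$$\frac18\Big(1-\frac1{2a}\Big)^a\prod_{j\ge1}(1-2^{-j})\ge\frac1{64},$$
the path of $w$ reaches a node that consists of $Q_g$ and a subset of $V$.

From then on, a split with a pivot in $V$ does not separate points of $Q_g$. If both pivots lie in $V$, this holds because $Q_g$ has a constant first field. If only one does, it follows from the prefix lengths. A split with both pivots in $Q_g$ acts on $Q_g$ exactly as the corresponding split acts on $H$. This follows from (3) when the prefix lengths differ, and from the second field when they are equal. Such pivots are a uniform pair from the remaining part of $Q_g$.

These splits thus reproduce the path of $h$ in a comparison tree on $H$, so
$$\mathsf P(D(w)\ge t)\ge\tfrac1{64}\,\mathsf P(D_H(h)\ge t).$$
Summing over $g$ and $h$ and dividing by $2^{L_0}$ proves the lemma. ∎

**Remark 13.** Our theorems concern the cost of the search. A bounded expansion rate alone does not make its error probability small. Label $z\in\{0,1\}^L$, where $L\ge2$, by $(z_L,z)$, and leave out any point $q$. Its nearest neighbor differs from it only in the last bit. With probability at least $1/8$, the first two pivots lie in the half of the cube not containing $q$ and have different last bits. They then separate $q$ from its nearest neighbor, for every leaf size $n_0<n-1$.

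## 4 CONCLUSIONS

The nodes of a comparison tree can have far larger expansion rates than the data set, but they cannot contain larger approximate stars. This is enough to bound the cost of construction and search under the standard growth conditions. For a bounded expansion rate, the average depth is logarithmic and the worst-case height is $\Theta(\log^2n/\log\log n)$.

Two quantitative questions remain open. We have not optimized the factor $c^5$, and the correct power of $c$ is unknown. In addition, Theorem 5 loses a factor $\log n$ in the number of deep points, which matters for depths below $\log n\log\log n$. If some loss of this kind is necessary, then all but a vanishing fraction of the points have depth $O(\log n)$.
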